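# The cost of a fixed prior in compact Gaussian shift experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a compact Gaussian shift experiment, every full support prior has a uniformly $L_1$ consistent posterior mean. We show that in general no choice of prior, made independently of the sample size $n$, improves this to the minimax rate. For each $\varepsilon>0$ we construct a countable compact subset of $\ell_2$ on which the maximum $L_1$ risk of the posterior mean of *every* prior exceeds $n^{1/4-\varepsilon}$ times the minimax risk for infinitely many $n$. The same holds for squared error. We then determine how many additional observations make up for the loss. For a nondecreasing sequence $\Delta_n$, every compact subset of $\ell_2$ carries a prior whose posterior, given $n+\Delta_n$ observations, attains the order of the minimax $L_1$ risk for $n$ observations if and only if $\liminf\Delta_n/n>0$. Without additional observations, some prior always comes within a factor $O(n^{1+\varepsilon})$ of the minimax $L_1$ risk.

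*MSC:* Primary 62F15; 62C20; secondary 62C10; 60G15

*Keywords:* Gaussian shift experiment; Lower bound; Minimax risk; Posterior mean; Prior; Uniform consistency

## 1. Introduction

This paper asks how far uniform $L_1$ posterior consistency can be strengthened by choosing the prior well. Majumdar (2007, Corollaries 3.2 and 3.3) proved that, in a Gaussian shift experiment with compact parameter set, the posterior distribution and the posterior mean of any full support prior are $L_1$ consistent, uniformly in the shift. The strongest rate version of this would say that some prior makes the maximum risk of the same order as the minimax risk. We show that this is false, and that it stays false when the posterior receives $o(n)$ additional observations. It becomes true with $\lambda n$ additional observations, however small $\lambda>0$ is.

We begin with notation. A probability and its expectation are denoted by the same symbol, as are a set and its indicator; $:=$ signals a definition. We write $B(\theta,r)$ for a closed ball, $\delta_\theta$ for a point mass, and $\Phi$ for the standard normal distribution function. The letters $c$ and $C$ stand for positive constants that may change from line to line. Throughout, a prior does not depend on the sample size.

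Let $\{P_\theta:\theta\in H\}$ be the Gaussian shift experiment on a real separable Hilbert space $H$. Let $\Theta\subset H$ be compact, with at least two points, and let $\Omega$ be the set of priors on $\Theta$. Following Majumdar (2007), let $\rho(\omega,\pi)$ be the $L_1$ distance between the densities of the mixtures $\int P_\theta\,d\omega$ and $\int P_\theta\,d\pi$. Write $P_{\theta,n}$ for expectation when $n$ independent and identically distributed (iid) observations are drawn from $P_\theta$. Let $\omega_n$ be the posterior induced by $\omega\in\Omega$, and $\widehat\omega_n$ its mean. For $r\in\{1,2\}$, put
$$
R^{(r)}_n:=\inf_T\sup_{\theta\in\Theta}P_{\theta,n}\|T-\theta\|^r,\qquad 
M^{(r)}_n(\omega):=\sup_{\theta\in\Theta}P_{\theta,n}\|\widehat\omega_n-\theta\|^r ,
$$
where $T$ ranges over all (possibly randomized) estimators. We drop the superscript when $r=1$. Also put
$$
D_n(\omega):=\sup_{\theta\in\Theta}P_{\theta,n}\,\rho(\omega_n,\delta_\theta),\qquad 
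\Gamma_n(\theta,\omega):=P_{\theta,n}\int\|y-\theta\|\,d\omega_n(y),
$$
and $\Gamma_n(\omega):=\sup_\theta\Gamma_n(\theta,\omega)$. The two corollaries cited above say that $D_n(\omega)\to0$ and $M_n(\omega)\to0$ when $\omega$ has full support. Both quantities are at most $\Gamma_n(\omega)$. Our lower bounds are for $M_n$ and $D_n$, and our upper bounds are for $\Gamma_n$.

The main result is Theorem 3.1. Let $\Delta_n\ge0$ (integers) and $A_n\ge1$ be nondecreasing, with $\liminf A_n^4(1+\Delta_n)/n=0$. The theorem gives a countable compact $\Theta\subset\ell_2$ on which $M_{n+\Delta_n}(\omega)/(A_nR_n)$ is unbounded for every prior. It gives the same conclusion for $D_n$, and for squared error, where the posterior mean is exactly the Bayes rule. Theorem 4.1 gives, for every compact $\Theta$ and $\lambda>0$, a prior with $\Gamma_N(\omega)\le C(\lambda)R_n$ whenever $N\ge(1+\lambda)n$. Corollary 4.1 combines the two into a necessary and sufficient condition on $\Delta_n$. Proposition 4.1 shows that a prior tailored to one sample size loses at most a factor 2 there, so the obstruction comes entirely from using one prior at all sample sizes.

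Entropy characterizations of minimax rates go back to LeCam (1973) and Birgé (1983); Neykov (2023) treats convex sets in the Gaussian sequence model. Ghosal et al. (2000, Section 3) mix uniform distributions on finite approximating sets to obtain fixed priors that contract at the rate given by global bracketing entropy. That rate is minimax in many standard models. Birgé (2015) gives nonasymptotic bounds under conditions on the metric structure of the model and on prior mass. The closest negative result we know is due to Zhao (2000): no independent Gaussian prior supported on a Sobolev space attains the minimax rate. There, however, a mixture of Gaussian priors does attain it. The lower bounds of Hoffmann et al. (2015) apply to all priors, but concern how little mass a posterior can leave outside a shrinking ball. We are not aware of an earlier Gaussian shift experiment in which every prior misses the minimax rate. Sources of the ideas in the proofs are indicated where they are used.

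## 2. The Gaussian shift experiment

We take $H=\ell_2$, which includes the finite dimensional case. Let $g$ be a sequence of iid standard normal variables, so that $P_\theta$ is the law of $\theta+g$. For $h\in H$, $\langle g,h\rangle$ denotes the almost surely convergent series $\sum g_ih_i$.

For real $t>0$, let $\mathscr E_t$ be the experiment of observing $\sqrt t\,\theta+g$. By sufficiency, $n$ iid observations amount to $\mathscr E_n$, and we extend the notation of Section 1 to real $t$. By randomization, $\mathscr E_{t+t'}$ yields independent copies of $\mathscr E_t$ and $\mathscr E_{t'}$. In particular $R_t$ is nonincreasing.

Under $P_{\theta,t}$, the likelihood ratio of $y$ to $\theta$ is
$$
L_y=\exp\big(\sqrt t\,\langle g,y-\theta\rangle-t\|y-\theta\|^2/2\big).
$$
Let $\pi$ be a probability with $\pi(B(\theta,\epsilon))>0$, and let $\bar y$ be its conditional mean on that ball. For $u>0$, Jensen's inequality gives
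$$
\int L_y^u\,d\pi(y)\ge\pi(B(\theta,\epsilon))\exp\big(u\sqrt t\,\langle g,\bar y-\theta\rangle-ut\epsilon^2/2\big)\quad\text{a.s.}\tag{2.1}
$$
If $\Theta$ contains two points at distance $d$, the usual two point argument gives
$$
R_t\ge d\,\Phi(-\sqrt t\,d/2).\tag{2.2}
$$

Replacing an estimator by a nearest point of $\Theta$ at most doubles its error. Moreover, $\rho(\delta_y,\delta_\theta)=4\Phi(\|y-\theta\|/2)-2$, which lies between $c(\Theta)\|y-\theta\|$ and $\|y-\theta\|$. Hence $D_t\le\Gamma_t$, and the minimax $\rho$-risk for estimating $\delta_\theta$ is of the order of $R_t$.

We use the elementary bounds
$$
\Phi(-x)\asymp x^{-1}e^{-x^2/2}\ \ (x\ge1),\qquad \Phi(-x)\ge e^{-x^2}/3,\qquad \Phi(-x-a)\le\Phi(-x)e^{-a^2/2}\ \ (x,a\ge0),\tag{2.3}
$$
the bound $(\ln\Phi)'(z)\le1+x$ for $z\ge-x$, $x\ge0$, and the following two facts.

**(G1)** For measurable $\varphi$ with values in $[0,1]$, the function $h\mapsto\Phi^{-1}(E\varphi(h+g))$ is 1-Lipschitz on $H$, or identically infinite. This is the Neyman–Pearson lemma.

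**(G2)** (Borell, 1975.) If $A$ and $A'$ are measurable and $A+h\subset A'$ for all $h\in H$ with $\|h\|\le a$, then $\Phi^{-1}P(g\in A')\ge\Phi^{-1}P(g\in A)+a$.

## 3. The lower bound

Constants in this section are absolute.

**Theorem 3.1.** *Let $\Delta_n\ge0$ be integers and $A_n\ge1$ real numbers, both nondecreasing, with*
$$\liminf_{n\to\infty}A_n^4(1+\Delta_n)/n=0 .$$
*There is a countable compact subset $\Theta$ of the unit ball of $\ell_2$ such that, for every prior $\omega$ on $\Theta$ and $r\in\{1,2\}$,*
$$
\limsup_{n\to\infty}\frac{M^{(r)}_{n+\Delta_n}(\omega)}{A_nR^{(r)}_n}=\infty
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{D_{n+\Delta_n}(\omega)}{A_nR_n}=\infty .
$$

The set is assembled from finite pieces. Each piece consists of $m$ slightly different copies of the leaves of a tree. At the $k$th of $m$ sample sizes, errors come mostly from pairs of leaves that separate at depth $k$, and the $k$th copy is especially prone to such errors. A good prior for that sample size gives this copy about $m$ times the weight of a typical one. No single prior can do so for every $k$. The tree geometry is that of the generalized random energy model of Derrida (1985).

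**Lemma 3.1.** *For every sufficiently large $m$ there are a finite set $V\subset\ell_2$ and numbers $t_k\in[500m^2,1110m^2]$ and $Z_k\ge t_k^{-1/2}e^{-t_k/4}$, for $m\le k<2m$, with the following properties.*

(i) *The points of $V$ have norm at most 2 and mutual distances at least $\sqrt2$. For each $v\in V$ there is a unit vector $e_v$ with $\langle v,e_v\rangle=1$ and $\langle v',e_v\rangle=0$ for all other $v'\in V$.*

(ii) *For each $k$, some $V$-valued estimator in $\mathscr E_{t_k}$ has error probability at most $CmZ_k$ at every $v\in V$.*

(iii) *For every $\pi:V\to[0,\infty)$ there are $k$ and $v\in V$ such that, for all $t\in[t_k,t_k+1]$,*
$$
P_{v,t}\{\pi(v')\ge\pi(v)\text{ and }L_{v'}\ge1\text{ for some }v'\in V\setminus\{v\}\}\ge c\,m^{3/2}Z_k .
$$

**Proof.** *Construction.* Let $I:=\{m,\dots,2m-1\}$. Consider words $a=(a_1,\dots,a_{2m})$ with $a_h\in\{1,\dots,2^{2h-1}\}$. Write $a|h$ for the prefix of length $h$, and $a\wedge b$ for the length of the longest common prefix of $a$ and $b$. Exactly $2^{4m^2-l^2}$ words have a given prefix of length $l$.

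Take an orthonormal system consisting of one vector $e_{a|h}$ for each nonempty prefix and one vector $e_{i,a}$ for each $i\in I$ and each word $a$. Put
$$
\beta:=\frac1{100m},\qquad\kappa_i:=\frac{\log_2m}{4i},\qquad\sigma_i(h):=\{h=i\}-\{h=i+1\},
$$
$$
x_{i,a}:=\sqrt\beta\sum_{h=1}^{2m}(1+\kappa_i\sigma_i(h))\,e_{a|h},\qquad v_{i,a}:=x_{i,a}+e_{i,a},
$$
and let $V:=\{v_{i,a}\}$. Since $\|x_{i,a}\|^2=\beta(2m+2\kappa_i^2)\le0.03$, property (i) holds and all distances in $V$ lie in $[\sqrt2,\sqrt3]$. For $k\in I$, define
$$
t_k:=\frac{8k\ln2}\beta,\qquad Z_k:=t_k^{-1/2}e^{-t_k/4}\,2^{(2m-k)^2}.
$$
Then $t_k$ lies in the stated interval, and $|V|=m2^{4m^2}\le e^{t_k/160}$.

Let $d$ be the distance between distinct points $v_{i,a}$ and $v_{j,b}$, and let $l:=a\wedge b$. Since $\sum_{h>l}\sigma_i(h)=-\{l=i\}$,
$$
d^2=2+2\beta\big(2m-l-\kappa_i\{l=i\}-\kappa_j\{l=j\}\big)+\varrho,\qquad0\le\varrho\le8\beta\kappa_m^2 .
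$$
Here $t_k\varrho/8\le(\ln2)(\log_2m)^2/m\le1$. For fixed $k$, put $u_i(l):=m^{k/(2i)}$ if $l=i$, and $u_i(l):=1$ otherwise. As $t_k\beta/4=2k\ln2$, we obtain
$$
e^{-t_kd^2/8}\asymp e^{-t_k/4}\,4^{-k(2m-l)}\,u_i(l)\,u_j(l).\tag{3.1}
$$
We also record the identity
$$
2^{4m^2-l^2}\,4^{-k(2m-l)}=2^{(2m-k)^2-(l-k)^2}.\tag{3.2}
$$

*Proof of* (ii). Let $w_j:=1+\sqrt m\,2^{-|j-k|}$. Estimate by the point $v_{j,b}$ that maximizes $w_j^2$ times the likelihood. Under $v_{i,a}$, a competitor $v_{j,b}$ at distance $d$ scores at least as high as the true point with probability $\Phi(-z)$, where
$$
z=\frac{\sqrt{t_k}\,d}2-\frac{2\ln(w_j/w_i)}{\sqrt{t_k}\,d}.
$$
We have $z\ge\sqrt{t_k}/4$ and $z^2/2\ge t_kd^2/8-\ln(w_j/w_i)$. Thus $\Phi(-z)\le Ct_k^{-1/2}e^{-t_kd^2/8}\,w_j/w_i$. By (3.1) and (3.2), the error probability is at most
$$
CZ_k\sum_{l=0}^{2m}2^{-(l-k)^2}\,\frac{u_i(l)}{w_i}\sum_{j\in I}u_j(l)w_j .\tag{3.3}
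$$
Because $m^{1/(2m)}\le2$, we have $u_l(l)\le\sqrt m\,2^{|l-k|}$ for $l\in I$. Also $\sum_jw_j\le4m$. It follows that
$$
\frac{u_i(l)}{w_i}\le4^{|l-k|},\qquad\sum_{j\in I}u_j(l)w_j\le6m\,2^{|l-k|}.
$$
Hence (3.3) is at most $CmZ_k$.

*Proof of* (iii). We first find a point with many neighbors that are at least as heavy. Choose $k,j\in I$ and a word $a$ uniformly and independently. Then choose $b$ uniformly among the words with prefix $a|k$. Put
$$
U:=\pi(v_{k,a}),\qquad W:=\pi(v_{j,a}),\qquad W':=\pi(v_{j,b}).
$$
By symmetry in $k$ and $j$, $P(W\ge U)\ge1/2$.

Condition on $k$ and $a|k$, and denote the conditional probability by $P'$. Under $P'$, the variable $W'$ is independent of $U$ and has the law of $W$. Let $G(x):=P'(W\ge x)$ and $s:=P'(W\ge U)$. On $\{W\ge U\}$ we have $G(W)\le G(U)$, and $P'(G(W)\le s/2)\le s/2$. Therefore $P'(G(U)>s/2)\ge s/2$, and
$$P'(W'\ge U)=P'\,G(U)\ge s^2/4 .$$
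By Jensen's inequality, $P(W'\ge U)\ge1/16$. Since $P(a\wedge b>k)\le1/32$, there are $k$ and $a$ for which the set
$$
\mathscr N:=\{v_{j,b}:\ a\wedge b=k,\ \pi(v_{j,b})\ge\pi(v_{k,a})\}
$$
has at least $m2^{4m^2-k^2}/32$ elements. Take $v:=v_{k,a}$.

For $v'\in\mathscr N$ at distance $d$ from $v$, the event $\{L_{v'}\ge1\}$ has probability $\Phi(-\sqrt t\,d/2)$. Now use $t\in[t_k,t_k+1]$, (2.3), (3.1), (3.2) and $u_k(k)=\sqrt m$. They give
$$
\sum_{v'\in\mathscr N}P_{v,t}\{L_{v'}\ge1\}\ge c\,m^{3/2}Z_k .
$$
If $L_{v'}\ge1$ and $L_{v''}\ge1$ for distinct $v',v''\in\mathscr N$, then $\langle g,v'+v''-2v\rangle\ge2\sqrt t$. This normal variable has variance at most $6+16(0.03)<7$. The probabilities of all pairwise intersections thus add up to at most
$$
|V|^2e^{-2t/7}\le e^{-0.27\,t_k},
$$
which is $o(Z_k)$ as $m\to\infty$, uniformly in $k$. Bonferroni's inequality completes the proof. ∎

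**Proof of Theorem 3.1.** We choose integers $m_p$ and scales $s_p$ below. Let $V_p$ be the set of Lemma 3.1 for $m=m_p$. Place the sets $V_p$, with their vectors $e_v$, in mutually orthogonal finite dimensional subspaces. Let $f_1,f_2,\dots$ be orthonormal and orthogonal to all these subspaces. Define
$$
\Theta_p:=s_p(V_p+2f_p),\qquad\Theta:=\{0\}\cup\bigcup_{p\ge1}\Theta_p .
$$
Points of $\Theta_p$ have norm at most $3s_p$. The scales will decrease to 0 from $s_1\le1/3$, so $\Theta$ is a compact subset of the unit ball.

*Choice of parameters.* Put $\bar s_1:=1/3$. For $p\ge2$, suppose the first $p-1$ pieces are fixed, and let $K_p:=2p+\sum_{q<p}|V_q|$. Choose $\bar s_p>0$ so small that
$$
\bar s_p\le s_{p-1}e^{-1110m_{p-1}^2},\qquad K_p\exp\Big(-\frac{t\,s_{p-1}^2}{4s^2}\Big)\le s^2e^{-t/2}\quad(0<s\le\bar s_p,\ t\ge1).\tag{3.4}
$$
For an integer $N_p$, set
$$
s_p:=\bar s_p(1+\Delta_{N_p})^{-1/2},\qquad m_p:=\big\lfloor(N_ps_p^2/1110)^{1/2}\big\rfloor .
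$$
By the hypothesis, $N_p$ can be chosen so that Lemma 3.1 applies to $m_p$ and $m_p\ge p^2A_{N_p}^2$.

Fix a prior $\omega$ and $p\ge2$, and write $m=m_p$. Apply Lemma 3.1(iii) to $\pi(v):=\omega\{s_p(v+2f_p)\}$ to obtain $k$ and $v$. Put
$$\theta_*:=s_p(v+2f_p),\qquad n:=\lceil t_k/s_p^2\rceil .$$
Then $n\le N_p$, and monotonicity of $\Delta$ gives $(n+\Delta_n)s_p^2\in[t_k,t_k+1]$.

*The risk of the posterior.* On $\Theta_p$, the experiment $\mathscr E_{n+\Delta_n}$ has the same likelihood ratios as $\mathscr E_{(n+\Delta_n)s_p^2}$ on $V_p$. So, under $\theta_*$, with probability at least $cm^{3/2}Z_k$ the posterior gives $\theta_*$ mass at most $1/2$.

The $e_v$-coordinate of $\theta_*$ is $s_p$, and that of every other point of $\Theta$ is 0. On the event just described, the posterior mean is therefore at distance at least $s_p/2$ from $\theta_*$. By considering the half-space $\{\langle x,e_v\rangle>0\}$, we also see that the posterior is at $\rho$-distance at least $\Phi(s_p)-1/2\ge s_p/3$ from $\delta_{\theta_*}$. Consequently
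$$
M^{(r)}_{n+\Delta_n}(\omega)\ge c\,s_p^r\,m^{3/2}Z_k,\qquad D_{n+\Delta_n}(\omega)\ge c\,s_p\,m^{3/2}Z_k .\tag{3.5}
$$

*The minimax risk.* Let $\bar x$ be the average of $n$ observations, and find the smallest $q\le p$ with $\langle\bar x,f_q\rangle\ge s_q$. If there is none, estimate by 0. If $q<p$, use maximum likelihood on $\Theta_q$. If $q=p$, use the estimator of Lemma 3.1(ii) on $\Theta_p$; this is possible because $ns_p^2\ge t_k$.

Let $\theta$ be the true point. Let $F$ be the event that $|\langle\bar x-\theta,f_q\rangle|\ge s_q$ for some $q<p$, or that $\theta\in\Theta_q$ for some $q<p$ and maximum likelihood on $\Theta_q$ errs. A union bound gives $P_{\theta,n}(F)\le K_pe^{-ns_{p-1}^2/4}$.

Outside $F$, the estimate is exact if $\theta$ lies in one of the first $p-1$ pieces. For any other $\theta$, the error outside $F$ is at most $6s_p$. It exceeds $3s_{p+1}$ only if $|\langle\bar x-\theta,f_p\rangle|\ge s_p$, or if $\theta\in\Theta_p$ and the estimator of Lemma 3.1(ii) errs. Hence
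$$
R^{(r)}_n\le2^rK_pe^{-ns_{p-1}^2/4}+(6s_p)^r\big(2e^{-t_k/2}+CmZ_k\big)+(3s_{p+1})^r\le C\,s_p^r\,mZ_k .\tag{3.6}
$$
The last step uses (3.4), for $p$ and for $p+1$, and $e^{-t_k/2}\le CZ_k$.

Dividing (3.5) by (3.6) gives ratios of at least $c\sqrt{m_p}\ge c\,pA_{N_p}\ge c\,pA_n$. Since $n\to\infty$ as $p\to\infty$, the theorem follows. ∎

## 4. Upper bounds

We first show that the loss in Theorem 3.1 is at most polynomial in $n$. The argument is a variant of the classical use of least favorable priors.

**Proposition 4.1.** *Let $\Theta$ be compact, and let $w_n\ge0$ with $\sum w_n\le1$. There is a prior $\omega$ with $w_n\Gamma_n(\omega)\le2R_n$ for all $n$.*

**Proof.** Given the data, a parameter drawn from $\omega$ and a draw from its posterior are iid. The triangle inequality through any estimator thus gives $\int\Gamma_n(\theta,\omega)\,d\omega(\theta)\le2R_n$.

The map $y\mapsto L_y$ is continuous into $L_1(P_{\theta,n})$. So $\int L_y\,d\omega$ and $\int\|y-\theta\|L_y\,d\omega$ are continuous from $\Omega$, with its weak topology, into $L_1$. Their ratio is bounded and the denominator is positive almost surely. Hence $\Gamma_n(\theta,\cdot)$ is continuous. Consequently
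$$
F(\pi,\omega):=\min\Big\{3,\ \sum_nw_nR_n^{-1}\int\Gamma_n(\theta,\omega)\,d\pi(\theta)\Big\}
$$
is concave in $\pi$, is lower semicontinuous in $\omega$, and satisfies $F(\omega,\omega)\le2$.

The inequality of Fan (1972) states that a function on the square of a compact convex set, concave in the first variable and lower semicontinuous in the second, satisfies $\min_\omega\sup_\pi F(\pi,\omega)\le\sup_\omega F(\omega,\omega)$. Take a minimizing $\omega$ and $\pi=\delta_\theta$. ∎

The next result shows that the allowance $\Delta_n=o(n)$ in Theorem 3.1 cannot be enlarged.

**Theorem 4.1.** *For each $\lambda>0$ there is a constant $C(\lambda)$ such that every compact $\Theta\subset H$ carries a full support prior $\omega$ with*
$$
\Gamma_N(\omega)\le C(\lambda)\,R_{N/(1+\lambda)}\qquad\text{for all }N>0 .
$$

We need two lemmas. The first spends a small proportion of additional observations to give a nearly minimax estimator Gaussian tails, while keeping the factor $R_t$. It combines the idea of the blowing-up lemma (Ahlswede et al., 1976) with the tempered likelihood of Walker and Hjort (2001).

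**Lemma 4.1.** *Let $0<\alpha\le1$ and $\gamma:=\alpha^2/48$. For every $t>0$ there is a $\Theta$-valued estimator $S_t$ in $\mathscr E_{(1+2\alpha)t}$ such that, for all $\theta\in\Theta$ and $s\ge96R_t$,*
$$
P_{\theta,(1+2\alpha)t}\{\|S_t-\theta\|>s\}\le60\,(R_t/s)\,e^{-\gamma ts^2}.
$$

**Proof.** Let $T$ be a $\Theta$-valued estimator in $\mathscr E_t$ with maximum risk at most $3R_t$. Split the data into independent observations $Y$ from $\mathscr E_{(1+\alpha)t}$ and $Y'$ from $\mathscr E_\tau$, where $\tau:=\alpha t$. If $g'$ is an independent copy of $g$, then $(Y+\sqrt\alpha\,g')/\sqrt{1+\alpha}$ is an observation from $\mathscr E_t$. Let $\xi_Y$ be the conditional law, given $Y$, of $T$ evaluated at this observation. Draw $S_t$ from $\xi_Y$ reweighted by the square root of the likelihood of $Y'$.

Fix $\theta$ and $s$, and put $\psi(Y):=\xi_Y(B(\theta,s/8))$. Two applications of Markov's inequality give $P(\psi<1/2)\le48R_t/s\le1/2$. By (G1), shifting $Y$ by $h\in H$ changes $\Phi^{-1}(\psi)$ by at most $\|h\|/\sqrt\alpha$. So (G2) and (2.3) give, for $a\ge0$,
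$$
P(\psi<\Phi(-a))\le48\,(R_t/s)\,e^{-\alpha a^2/2}.\tag{4.1}
$$

Now condition on $Y$, with $\psi>0$, and let $L$ refer to $Y'$. Suppose $d:=\|y-\theta\|>s$. By (2.1), with $\|\bar y-\theta\|\le s/8$,
$$
E\bigg(\frac{L_y^{1/2}}{\int L_z^{1/2}\,d\xi_Y(z)}\,\bigg|\,Y\bigg)\le\psi^{-1}\exp\Big(\frac{\tau\|y-\bar y\|^2}8-\frac{\tau d^2}4+\frac{\tau s^2}{256}\Big)\le\psi^{-1}e^{-\tau s^2/12},
$$
because $\|y-\bar y\|\le9d/8$. Also $E\,\xi_Y\{y:\|y-\theta\|>s\}\le3R_t/s$. Outside the event in (4.1) we have $\psi^{-1}\le3e^{a^2}$. Therefore
$$
P(\|S_t-\theta\|>s)\le(R_t/s)\big(48e^{-\alpha a^2/2}+9e^{a^2-\tau s^2/12}\big).
$$
Take $a^2=\tau s^2/24$. ∎

The second lemma produces one measure that is compatible with a prescribed redistribution of mass at each scale. Redistributing mass scale by scale is the idea behind the doubling measures of Vol'berg and Konyagin (1988). Here a random walk moves through the scales in both directions. Put $r_j:=2\operatorname{diam}(\Theta)\,8^{-j}$, and let $A^\epsilon$ denote the closed $\epsilon$-neighborhood of $A$ in $\Theta$.

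**Lemma 4.2.** *Let $Q_0,Q_1,\dots$ be Markov kernels on $\Theta$ with $Q_j(y,B(y,r_j))=1$ and $Q_j(y,\{y\})\ge1/2$. There are $\omega\in\Omega$ and finite measures $\nu_j$ such that, for all $j\ge0$, $k\ge1$ and closed $A\subset\Theta$, with $\epsilon:=7r_{j+k}$,*
$$
\omega(A)\le3\cdot4^k\,\nu_j(A^\epsilon),\qquad(\nu_jQ_j)(A)\le6\cdot3^k\,\omega(A^\epsilon).
$$

**Proof.** Run a Markov chain whose state is a level $j\ge0$ and a position in $\Theta$, starting at level 0 and any position. From level $j$, with probability $3/4$ it passes to level $j+1$ and moves the position by $Q_j$. With probability $1/4$ it passes to level $\max(j-1,0)$ and keeps the position.

The level tends to infinity. From any initial state, the expected number of visits to a given level is at most 2. The total displacement thus has finite expectation, and the position converges. Let $\omega$ be the law of the limit, and let $\nu_j(A)$ be the expected number of visits to $\{j\}\times A$. Counting one-step transitions gives
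$$
\nu_j\ge\tfrac14\nu_{j+1},\qquad\nu_{j+1}\ge\tfrac34\nu_jQ_j\ge\tfrac38\nu_j .\tag{4.2}
$$

Put $i:=j+k$. Started at level $i$, the chain never reaches level $i-1$ with probability $2/3$. The displacement it makes from levels $l\ge i$ has expectation at most $2\sum_{l\ge i}r_l=16r_i/7$, and so exceeds $7r_i$ with probability less than $1/3$. With probability at least $1/3$, the limit is therefore within $7r_i$ of the starting position. Apply the strong Markov property at the first visit to $\{i\}\times A$. This gives $\nu_i(A)\le6\,\omega(A^\epsilon)$. Since $\nu_jQ_j\le3^k\nu_i$ by (4.2), the second assertion follows.

For the first assertion, let $h(y):=\max(0,1-\operatorname{dist}(y,A)/r_i)$. A step from level $l\ge i$ changes $h$ by at most $8^{i-l}$, and does not change it unless the step starts in $A^{2r_i}$. Follow the chain from its last visit to level $i$; after that visit it stays at higher levels. Taking expectations and using (4.2), we get
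$$
\omega(A)\le\omega(h)\le\nu_i(A^{r_i})+\sum_{l\ge i}8^{i-l}\nu_l(A^{2r_i})\le3\nu_i(A^{2r_i})\le3\cdot4^k\nu_j(A^\epsilon).\qquad∎
$$

**Proof of Theorem 4.1.** Constants now depend only on $\lambda$. Let $\alpha:=\min(1,\lambda/5)$, and take $\gamma$ and $S_t$ from Lemma 4.1. Let $t$ range over the integer powers of $1+\alpha$.

*The prior.* For each pair $(t,j)$ with $tr_j^2\ge1$ and $r_j\ge3072R_t$, put
$$
q_{t,j}:=1920\,(R_t/r_j)\,e^{-\gamma tr_j^2/1024},\qquad w_{t,j}:=\frac\alpha{4tr_j^2},
$$
$$
K_{t,j}(y,A):=q_{t,j}^{-1}\,P_{y,(1+2\alpha)t}\{S_t\in A,\ r_j/32<\|S_t-y\|\le r_j\}.
$$
By Lemma 4.1, $K_{t,j}(y,\cdot)$ has mass at most 1. Also $\sum_tw_{t,j}\le1/2$. Let $Q_j(y,\cdot)$ be $\sum_tw_{t,j}K_{t,j}(y,\cdot)$ with the remaining mass placed at $y$. Take $\omega$ from Lemma 4.2.

*Reduction to a shell.* Given $N$, choose $t$ with
$$(1+2\alpha)t\le N<(1+\alpha)(1+2\alpha)t .$$
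Then $N/(1+\lambda)\le t$ and $N\le6t$. It suffices to prove $\Gamma_N(\theta,\omega)\le CR_t$ for each $\theta\in\Theta$. We compute $S_t$ from the observation in $\mathscr E_N$ by randomization.

Fix $k$, depending only on $\lambda$, with $\eta:=7\cdot8^{-k}\le\gamma/40000$. The closed shells
$$
\Sigma_j:=\{y\in\Theta:\ r_j/16\le\|y-\theta\|\le r_j/2\},\qquad j\ge0,
$$
cover $\Theta\setminus\{\theta\}$. Those with $r_j\le4000R_t/\eta$ together contribute at most $CR_t$ to $\Gamma_N(\theta,\omega)$.

Consider any other nonempty shell, and write $r:=r_j$, $x:=tr^2$ and $\epsilon:=\eta r$. By (2.2) and (2.3),
$$
R_t/r\ge e^{-x/16}/48 .\tag{4.3}
$$
As $r>4000R_t$, this forces $x\ge1$, so $K_{t,j}$ is defined. We shall prove
$$
P_{\theta,N}\,\omega_N(\Sigma_j)\le C\,(R_t/r)\,e^{-cx}.\tag{4.4}
$$
Multiplying (4.4) by $r_j$ and summing over the $j$ with $tr_j^2\ge1$ then gives $\Gamma_N(\theta,\omega)\le CR_t$.

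*The numerator of the posterior.* For $y\in H$, put $f(y):=P_{y,N}\{S_t\in B(\theta,\epsilon)\}$. Lemma 4.1 gives $f(\theta)\ge1/2$. By (G1), $\Phi^{-1}(f)\ge-\sqrt N\,r$ on $B(\theta,r)$. Hence, for $y,y'\in B(\theta,r)$ with $\|y-y'\|\le\epsilon$,
$$
\ln f(y)-\ln f(y')\le(1+\sqrt N\,r)\sqrt N\,\epsilon\le9\eta x .
$$
Apply the first inequality of Lemma 4.2 to the sets $\Sigma_j\cap\{f\ge u\}$ and integrate over $u$. This gives
$$
\int_{\Sigma_j}f\,d\omega\le Ce^{9\eta x}\int_{\Sigma_j^\epsilon}f\,d\nu_j .
$$
If $y\in\Sigma_j^\epsilon$ and $z\in B(\theta,\epsilon)$, then $r/32<\|z-y\|\le r$. For such $y$ we therefore have $f(y)\le(q_{t,j}/w_{t,j})\,Q_j(y,B(\theta,\epsilon))$. The second inequality of Lemma 4.2 now yields
$$
P_{\theta,N}\Big(\{S_t\in B(\theta,\epsilon)\}\int_{\Sigma_j}L_y\,d\omega\Big)=\int_{\Sigma_j}f\,d\omega\le C\,x\,e^{9\eta x}\,q_{t,j}\,\omega(B(\theta,2\epsilon)).\tag{4.5}
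$$
If $\omega(B(\theta,2\epsilon))=0$, then $\omega(\Sigma_j)=0$ because $f>0$, and (4.4) is trivial. So assume that this mass is positive.

*The denominator.* Apply (2.1) with radius $2\epsilon$ and $u=1$. The normal variable in the exponent has standard deviation at most $5\eta\sqrt x$, and $2N\epsilon^2\le\eta x$. Outside an event of probability at most $e^{-x/2}$, we thus have
$$
\int L_y\,d\omega\ge e^{-6\eta x}\,\omega(B(\theta,2\epsilon)).\tag{4.6}
$$

Combining Lemma 4.1 at $s=\epsilon$ with (4.5) and (4.6), we obtain
$$
P_{\theta,N}\,\omega_N(\Sigma_j)\le60\,(R_t/\epsilon)\,e^{-\gamma\eta^2x}+e^{-x/2}+C\,x\,(R_t/r)\,e^{(15\eta-\gamma/1024)x}.
$$
By (4.3), the middle term is at most $48(R_t/r)e^{-x/4}$. Since $15\eta\le\gamma/2048$, inequality (4.4) follows.

Finally, $\Gamma_N(\theta,\omega)$ is at least the distance from $\theta$ to the support of $\omega$, and $R_t\to0$ by Majumdar (2007, Corollary 3.3). So $\omega$ has full support. ∎

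**Corollary 4.1.** *For a nondecreasing sequence of integers $\Delta_n\ge0$, the following are equivalent.*

(a) $\liminf\Delta_n/n>0$.

(b) *Every compact $\Theta\subset\ell_2$ carries a prior with $M_{n+\Delta_n}(\omega)=O(R_n)$.*

(c) *Every compact $\Theta\subset\ell_2$ carries a prior with $D_{n+\Delta_n}(\omega)=O(R_n)$.*

**Proof.** If (a) holds, apply Theorem 4.1 with $0<\lambda<\liminf\Delta_n/n$. If (a) fails, apply Theorem 3.1 with $A_n=1$. ∎

**Corollary 4.2.** *The assertion that every compact $\Theta\subset\ell_2$ carries a prior with $M_n(\omega)=O(n^\kappa R_n)$ is false for $\kappa<1/4$ and true for $\kappa>1$.*

**Proof.** Use Theorem 3.1 with $\Delta_n=0$ and $A_n=\max(1,n^\kappa)$, and Proposition 4.1 with $w_n$ proportional to $n^{-\kappa}$. ∎

## 5. Remarks

**Remark 5.1.** By Theorem 4.1 with $\lambda=1$, some fixed prior attains the minimax $L_1$ rate whenever $R_{n/2}=O(R_n)$. This holds if $\Theta$ is convex or star-shaped, since scaling then gives $R_{t/2}\le\sqrt2R_t$. Any example of the kind in Theorem 3.1 must therefore be nonconvex, and its minimax risk must fall by unbounded factors when the sample size doubles.

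**Remark 5.2.** Corollary 4.1 settles the order of the number of additional observations needed. We have not determined the critical exponent in Corollary 4.2, beyond placing it in $[1/4,1]$. Our results concern expected loss for the shift parameter. They make no assertion about the hyperprior results of Majumdar (2007).

## References

Ahlswede, R., Gács, P., Körner, J., 1976. Bounds on conditional probabilities with applications in multi-user communication. Z. Wahrsch. Verw. Gebiete 34, 157–177.

Birgé, L., 1983. Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrsch. Verw. Gebiete 65, 181–237.

Birgé, L., 2015. About the non-asymptotic behaviour of Bayes estimators. J. Statist. Plann. Inference 166, 67–77.

Borell, C., 1975. The Brunn–Minkowski inequality in Gauss space. Invent. Math. 30, 207–216.

Derrida, B., 1985. A generalization of the random energy model which includes correlations between energies. J. Physique Lett. 46, 401–407.

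Fan, K., 1972. A minimax inequality and applications. In: Shisha, O. (Ed.), Inequalities III. Academic Press, New York, pp. 103–113.

Ghosal, S., Ghosh, J.K., van der Vaart, A.W., 2000. Convergence rates of posterior distributions. Ann. Statist. 28, 500–531.

Hoffmann, M., Rousseau, J., Schmidt-Hieber, J., 2015. On adaptive posterior concentration rates. Ann. Statist. 43, 2259–2295.

LeCam, L., 1973. Convergence of estimates under dimensionality restrictions. Ann. Statist. 1, 38–53.

Majumdar, S., 2007. Uniform $L_1$ posterior consistency in compact Gaussian shift experiments. J. Statist. Plann. Inference 137, 2102–2114.

Neykov, M., 2023. On the minimax rate of the Gaussian sequence model under bounded convex constraints. IEEE Trans. Inform. Theory 69, 1244–1260.

Vol'berg, A.L., Konyagin, S.V., 1988. On measures with the doubling condition. Math. USSR Izv. 30, 629–638.

Walker, S., Hjort, N.L., 2001. On Bayesian consistency. J. Roy. Statist. Soc. Ser. B 63, 811–821.

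Zhao, L.H., 2000. Bayesian aspects of some nonparametric problems. Ann. Statist. 28, 532–552.
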